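# Exact Rates for Learning with Fairness Trade-Offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for objectives that add a fairness penalty to a statistical loss are usually obtained by learning every category separately. This paper determines the minimax excess risk of such objectives up to universal constants, for all category sizes, hypothesis dimensions, confidence levels and penalty weights. For the worst Lipschitz penalty, minimising the empirical trade-off is optimal. For the standard penalty, the sum of absolute disparities between categories, it is suboptimal, and we construct an optimal learner. With $C$ balanced categories, dimension $d$, an averaged penalty and constant confidence, accuracy $\varepsilon$ takes

$$\Theta\left(\frac{d}{\varepsilon^2}+\frac{C}{\varepsilon}+\frac{C}{\varepsilon^2\log\big(e+\frac{C}{d\log(1/\varepsilon)}\big)}\right)$$

observations. Empirical minimisation takes $\Theta((d+C)/\varepsilon^2)$, and the category-by-category analysis asks for $C(d+\log C)/\varepsilon^2$.

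## 1 Introduction

A common way to reduce the unfairness of a classifier is to penalise differences between its error rates across categories. These rates must be estimated, and intersecting several protected attributes produces many small categories. How much data does it then take to find a nearly optimal trade-off?

Our starting point is Theorem 1 of *On Learning with Fairness Trade-Offs* (Anonymous), which extends Donini et al. (2018). It bounds the excess risk of the empirical minimiser by a sum of category-level Rademacher complexities and a term proportional to an imbalance index $Z_S$. It gives no lower bound. Cousins (2021) and Cousins et al. (2024) also control nonlinear objectives through one complexity per group. Mohri et al. (2019) handle mixtures of group risks with a single weighted complexity and a union bound over weights. Applied to sign patterns, their argument leads to a dependence on $d+C$ for balanced samples. This is also the rate, up to logarithms, for the worst-group risk under adaptive sampling (Zhang et al., 2024).

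Other work concerns a fixed classifier or a fixed vector of means. Lum et al. (2022) point out that plug-in disparity measures are statistically biased. Lepski et al. (1999) and Cai & Low (2011) reduce the bias of estimated $L^1$ norms by approximating the absolute value, and prove lower bounds by moment matching. For $C$ coins tossed $m$ times each, Tian et al. (2017) and Vinayak et al. (2019) estimate the population of biases at rates $1/m$ and $1/\sqrt{m\log C}$, in certain ranges of $m$. We use both the approximation idea and moment matching. These results do not say how much of the gain survives optimisation over a hypothesis class.

**Contributions.**

- For the pairwise penalty, we give a learner and a matching lower bound for every list of category sizes (Theorem 1). The index $Z_S$ is replaced by a sum in which categories are discounted according to their rank.
- We find the exact worst-case rate of empirical minimisation, which can be larger by an unbounded factor. No sharper analysis of that rule can therefore reach our bound.
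- We find the minimax rate under the general Lipschitz assumption of Anonymous (Theorem 2).

The lower bounds concern learners that return a member of the hypothesis class, and are worst-case over classes of a given dimension.

## 2 Trade-offs and measures of imbalance

### 2.1 Set-up

An observation $z=(\mathbf x,y,a)$ consists of features, a label $y=\pm1$ and a category $a\in\{1,\dots,C\}$, where $C\ge2$. A *cell* is a pair $k=(a,y)$. Three losses $\ell^0,\ell^+,\ell^-$ take values in $[0,1]$; other bounded losses can be rescaled. Let $\mu_k(h)$ be the mean of $\ell^y(h,z)$ in cell $k$, and let $L^0_D(h)=\mathbb E\,\ell^0(h,z)$.

**Definition 1.** For a penalty $\phi$ and $\lambda\ge0$, the *trade-off* and the *excess risk* of $h\in\mathcal H$ are

$$\mathcal L_D(h)=L_D^0(h)+\lambda\phi(\mu(h)),\qquad \mathcal E(h)=\mathcal L_D(h)-\inf_{\mathcal H}\mathcal L_D .$$

The sample $S$ contains $n_k\ge1$ independent observations from each cell $k$, indexed by $\mathcal N_k$. Its size is $n$, and cell $k$ has population probability $n_k/n$. Section 4.2 treats i.i.d. sampling. The sample quantities are $\hat\mu_k$, $L^0_S$ and $\mathcal L_S$, and $h_S^*$ minimises $\mathcal L_S$. We abbreviate $\phi_D=\phi\circ\mu$ and $\phi_S=\phi\circ\hat\mu$. Suprema are assumed measurable and empirical minima attained.

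A *problem* consists of $\mathcal H$, the losses and $\phi$. It has *dimension at most* $d\geq1$ if each loss class has pseudo-dimension at most $d$. For the 0–1 loss, this holds when $\mathcal H$ has VC dimension at most $d$. A *learner* knows the problem and maps $S$, possibly at random, to an element of $\mathcal H$. Its *$\delta$-error* is the least $\varepsilon$ such that $\mathbb P(\mathcal E>\varepsilon)\le\delta$ for all cell distributions.

Throughout, $0<\delta\le1/100$ and $t=\log(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

### 2.2 Penalties

A penalty is *$K$-Lipschitz* if $|\phi(u)-\phi(v)|\le K\|u-v\|_1$. The main example, equation (2) of Anonymous, is the *pairwise penalty*

$$\Phi(\mu)=\sum_{y=\pm1}\sum_{a\ne a'}|\mu_{(a,y)}-\mu_{(a',y)}| .$$

It is $2C$-Lipschitz. Under the 0–1 loss, it vanishes exactly when equalised odds holds.

### 2.3 Measures of imbalance

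The index of Anonymous satisfies $Z_S/\sqrt n=\sum_kn_k^{-1/2}$. We need two further quantities. For each label separately, number the categories so that $n^y_1\le\dots\le n^y_C$. This does not change $\Phi$.

**Definition 2.** For $a,m\ge1$, put

$$\kappa(m)=d\log(em)+t,\qquad r(a,m)=\min\Big\{m,\ \log\Big(e+\frac a{\kappa(m)}\Big)\Big\},\qquad b(a,m)=\frac1{\sqrt{m\,r(a,m)}} .$$

Then define

$$W_S=\sum_{y=\pm1}\sum_{a=1}^Cb(a,n_a^y),\qquad \Gamma_S=\max\Big\{\sum_kv_k:\ v\in[0,1]^{2C},\ \sum_kn_kv_k^2\le d+t\Big\}.$$

We have $W_S\le Z_S/\sqrt n$ and $\Gamma_S\le\sqrt{(d+t)\sum_k1/n_k}$. The function $b$ is non-increasing in both arguments, because $\kappa(m)$, $m/\kappa(m)$ and $x\mapsto x\log(e+a/x)$ are non-decreasing.

## 3 Learning the trade-off

We treat the statistical loss, then the penalty, then their sum. Write $\|X\|_t=(\mathbb E|X|^t)^{1/t}$. By Markov's inequality,

$$\mathbb P(|X|>e^2\|X\|_t)\le\delta^2. \tag{1}$$

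We use three standard facts (see Boucheron et al., 2013; van der Vaart & Wellner, 1996). Here $\sigma_i$ are independent uniform signs.

- **Bounded differences.** If $X$ is a function of independent variables and changes by at most $c_i$ when the $i$th is changed, then $\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2\sum c_i^2/8}$. In particular, $\operatorname{Var}X\le\frac14\sum c_i^2$ and $\|X-\mathbb EX\|_t\lesssim\sqrt{t\sum c_i^2}$.
- **Dudley–Haussler bound.** For a $[0,1]$-valued class of pseudo-dimension at most $d$, and fixed points and weights, $\mathbb E\sup_f|\sum_i\sigma_iw_if(z_i)|\lesssim\sqrt{d\sum w_i^2}$.
- **Sauer's lemma.** A class of VC dimension at most $d$ has at most $(eN/d)^d$ patterns on $N\ge d$ points.

### 3.1 The statistical loss

Symmetrisation and the first two facts give the classical estimate

$$\Big\|\sup_h|L_S^0(h)-L_D^0(h)|\Big\|_t\lesssim\varepsilon_0:=\min\Big\{1,\sqrt{\frac{d+t}n}\Big\}. \tag{2}$$

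### 3.2 The fairness penalty

#### 3.2.1 Pooling the categories

For a set $A$ of cells, let

$$\Xi_A=\sup_h\sum_{k\in A}|\hat\mu_k(h)-\mu_k(h)|,\qquad R_A=\mathbb E\sup_h\sum_{k\in A}\frac1{n_k}\sum_{i\in\mathcal N_k}\sigma_i\ell^{y_i}(h,z_i).$$

The quantity $R_A$ is a weighted Rademacher complexity in the sense of Mohri et al. (2019).

**Proposition 1.** *For every hypothesis class, $\mathbb E\,\Xi_A\le2R_A+2\sum_{k\in A}n_k^{-1/2}$. In dimension at most $d$,*

$$\|\Xi_A\|_t\lesssim\Gamma_S+\sum_{k\in A}n_k^{-1/2}.$$

The proof is in Appendix A.1. The last sum is present even for a single classifier, since sampling noise looks like disparity. We now reduce its effect.

#### 3.2.2 Correcting the penalty

For an integer $m\ge1$ and $1\le r\le m$, set

$$\Omega=\frac{\sqrt{mr}}8,\qquad g(x)=\frac2\pi\int_0^\Omega\frac{1-\cos ux}{u^2}\,du .$$

With $\partial$ denoting differentiation in the argument of $g$, define

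$$T_{m,r}(x_1,\dots,x_m)=\sum_{N=0}^me^{-m/4}\frac{(m/4)^N}{N!}\Big[\prod_{i=1}^N\Big(1+\frac{4x_i}m\,\partial\Big)g\Big](0).$$

This applies a truncated Poisson product estimator (see Jacob & Thiery, 2015) to a band-limited approximation of $|x|$.

**Lemma 1.** *On $[-1,1]^m$, every first partial derivative of $T_{m,r}$ is at most $8e^{r/8}/m$ in absolute value. If $X_1,\dots,X_m\in[-1,1]$ are independent with common mean $\theta$, then*

$$\big|\mathbb E\,T_{m,r}(X_1,\dots,X_m)-|\theta|\big|\lesssim1/\sqrt{mr}.$$

The *corrected penalty* $\widehat\Phi$ is built as follows. Attach an independent uniform variable $U\in[0,1]$ to each observation. For a fixed label $y$, let $I_{a,i}(h)$ be the value of $\mathbf 1\{U<\ell^y(h,z)\}$ at the $i$th observation of category $a$. Split the categories into blocks $B_q=\{a\le C:q\le a<2q\}$, for $q=1,2,4,\ldots\le C$. For $a\in B_q$ and $a'>a$, put $m=n_q^y$ and

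$$\widehat\Delta^y_{a,a'}(h)=\begin{cases}|\hat\mu_{(a,y)}(h)-\hat\mu_{(a',y)}(h)|&\text{if }q<\kappa(m),\\[2pt] T_{m,r(q,m)}\big((I_{a,i}(h)-I_{a',i}(h))_{i\le m}\big)&\text{if }q\ge\kappa(m).\end{cases}$$

Finally, set $\widehat\Phi=2\sum_y\sum_{a<a'}\widehat\Delta^y_{a,a'}$.

**Proposition 2.** *In dimension at most $d$,*

$$\Big\|\sup_h|\widehat\Phi(h)-\Phi_D(h)|\Big\|_t\lesssim C(\Gamma_S+W_S).$$

Lemma 1 and Proposition 2 are proved in Appendices A.2 and A.3.

### 3.3 Loss and penalty together

The *corrected learner* returns a minimiser $\hat h$ of $L_S^0+\lambda\widehat\Phi$ over $\mathcal H$.

**Theorem 1.** *Fix any $C,d,\delta,\lambda$ and cell sizes, and consider problems of dimension at most $d$ with the pairwise penalty.*

*(i) On every such problem, with probability at least $1-\delta$,*

$$\mathcal E(\hat h)\lesssim\varepsilon_0+\lambda C(\Gamma_S+W_S).$$

*(ii) On some such problem, every learner has $\delta$-error $\gtrsim\varepsilon_0+\lambda C(\Gamma_S+W_S)$.*

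*(iii) The worst-case $\delta$-error of $h_S^*$ over these problems is $\asymp\varepsilon_0+\lambda C(\Gamma_S+Z_S/\sqrt n)$.*

The passage from $Z_S/\sqrt n$ to $W_S$ uses the structure of $\Phi$. Lipschitz continuity alone does not allow it.

**Theorem 2.** *On every problem of dimension at most $d$ with a $K$-Lipschitz penalty, with probability at least $1-\delta$,*

$$\mathcal E(h_S^*)\lesssim\varepsilon_0+\lambda K(\Gamma_S+Z_S/\sqrt n).$$

*For all values of the parameters and cell sizes, there is such a problem on which every learner has $\delta$-error of at least this order.*

The proofs are in Appendices A.4 and A.5.

## 4 Consequences

### 4.1 Sample complexity

Take $\lambda=C^{-2}$, so that the loss and the penalty are on the same scale.

**Corollary 1.** *Suppose that all cells have the same size and that $\varepsilon$ is below a universal constant. The least $n$ for which every pairwise problem of dimension at most $d$ can be learnt with $\delta$-error at most $\varepsilon$ is*

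$$\asymp\ \frac{d+t}{\varepsilon^2}+\frac C\varepsilon+\frac{C}{\varepsilon^2\Lambda},\qquad\text{where }\Lambda=\log\Big(e+\frac C{d\log(1/\varepsilon)+t}\Big).$$

*For empirical minimisation it is $\asymp(d+t+C)/\varepsilon^2$.*

*Proof.* Write $n=2Cm$. Then $\Gamma_S=2C\varepsilon_0$. Monotonicity and concavity of the logarithm give $b(C,m)\le b(a,m)\le\sqrt{C/a}\,b(C,m)$, so $W_S\asymp Cb(C,m)$. The two rates in Theorem 1 are thus $\varepsilon_0+b(C,m)$ and $\varepsilon_0+m^{-1/2}$.

The least $m$ with $b(C,m)\le\varepsilon$ lies in $[1/\varepsilon,\lceil\varepsilon^{-2}\rceil]$. There $\log(e+C/\kappa(m))\asymp\Lambda$, so this $m$ is of order $1/\varepsilon+1/(\varepsilon^2\Lambda)$. Multiplying $\varepsilon$ by a constant changes these expressions only by constant factors. □

With the Dudley–Haussler bound, Theorem 1 of Anonymous requires order $C(d+\log(C/\delta))/\varepsilon^2$ observations. For example, take $d\asymp\sqrt C$, $\varepsilon=1/C$ and fixed $\delta$.

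| Guarantee | Observations |
|---|---|
| Anonymous, Theorem 1 | $O(C^{3/2}/\varepsilon^2)$ |
| Empirical minimisation, exact order | $\Theta(C/\varepsilon^2)$ |
| Corrected learner, optimal | $\Theta(C/(\varepsilon^2\log C))$ |

In general, the gain over empirical minimisation tends to infinity exactly when $\varepsilon\to0$ and $C/(d\log(1/\varepsilon)+t)\to\infty$.

### 4.2 Other settings

The following variants are proved in Appendix A.6.

**Remark 1 (i.i.d. samples).** The upper bounds hold for i.i.d. samples with the observed cell sizes, being read as infinite if a cell is empty. If $\delta\le1/200$ and all $n_k\ge3\log(2C/\delta)$, the lower bounds against all learners also hold for $n$ i.i.d. draws with cell probabilities $n_k/n$.

**Remark 2 (classification).** If $n_a^+=n_a^-$ for all $a$, Theorem 1(ii) holds with all three losses equal to the 0–1 loss. The optimal sample complexity in Corollary 1 is therefore exact for misclassification error penalised by the average violation of equalised odds.

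**Remark 3 (finite classes).** Over classes with $|\mathcal H|\le2^d$, Theorem 1 holds with $\kappa(m)$ replaced by $d+t$. The factor $\log(1/\varepsilon)$ then disappears from $\Lambda$. Classes of VC dimension $d$ can thus be harder than classes of size $2^d$ by an unbounded factor, which does not happen in ordinary agnostic classification.

## 5 Conclusion

The error in learning a pairwise fairness trade-off has three parts: the usual rate for the statistical loss, a complexity term $\Gamma_S$ shared by all categories, and a term $W_S$ for telling disparity from noise. Empirical minimisation is optimal for the first two and can be suboptimal for the third. The corrected learner is optimal for all three. It uses the values of $d$ and $\delta$, and we make no claim about its running time.

## A Proofs

### A.1 Proof of Proposition 1

**Step 1.** Let $X_k(h)=n_k^{-1}\sum_{i\in\mathcal N_k}\sigma_i\ell^{y_i}(h,z_i)$. Symmetrisation gives $\mathbb E\,\Xi_A\le2\,\mathbb E\sup_h\sum_{k\in A}|X_k(h)|$.

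Condition on the sample and on the signs outside cell $k$. For any fixed bounded function $F$ on $\mathcal H$, the variables $V_\pm=\sup_h(F\pm X_k)$ have the same law. By bounded differences, their variance is at most $1/n_k$. Hence

$$\mathbb E\sup_h(F+|X_k|)=\mathbb EV_++\tfrac12\mathbb E|V_+-V_-|\le\mathbb E\sup_h(F+X_k)+n_k^{-1/2}.$$

Removing the absolute values one at a time proves the first claim.

**Step 2.** For any set $J$ of cells, $\Xi_A\le|J|+\Xi_{A\setminus J}$. Step 1, the Dudley–Haussler bound and bounded differences give

$$\|\Xi_A\|_t\lesssim|J|+\sqrt{(d+t)\sum_{k\notin J}1/n_k}+\sum_{k\in A}n_k^{-1/2}.$$

If $n\le d+t$, take all cells for $J$; then $|J|=\Gamma_S$. Otherwise choose $\alpha>0$ such that $v_k=\min\{1,\alpha/n_k\}$ satisfies $\sum n_kv_k^2=d+t$, and take $J=\{k:n_k\le\alpha\}$. Then

$$|J|+\alpha\sum_{k\notin J}1/n_k=\sum_kv_k\le\Gamma_S,\qquad d+t\le\alpha\sum_kv_k\le\alpha\Gamma_S .$$

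Each of the first two terms in the bound is therefore at most $\Gamma_S$. □

### A.2 Proof of Lemma 1

We use the Duffin–Schaeffer inequality (Boas, 1954, §11.4). If $f$ is entire of exponential type at most $\Omega$, and is real and bounded on $\mathbb R$, then $f(x)^2+f'(x)^2/\Omega^2\le\|f\|_\infty^2$ on $\mathbb R$. For real $\alpha$, the function $f+\alpha f'$ thus belongs to the same class, and Cauchy–Schwarz gives

$$\|f+\alpha f'\|_\infty\le\sqrt{1+\alpha^2\Omega^2}\,\|f\|_\infty. \tag{3}$$

**Step 1.** The integral defining $g$ equals $|x|$ when extended to infinity, so $0\le|x|-g(x)\le4/(\pi\Omega)$. The derivative $g'(x)=\frac2\pi\int_0^\Omega u^{-1}\sin(ux)\,du$ belongs to the class above, and $\|g'\|_\infty\le2$.

For every $N\ge0$, let $F_N(x)=[\prod_{i\le N}(1+4x_i\partial/m)g](0)$. Differentiating in $x_i$ removes the $i$th factor and replaces $g$ by $4g'/m$. By (3), on the cube $[-1,1]^N$,

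$$\Big|\frac{\partial F_N}{\partial x_i}\Big|\le\frac8m\Big(1+\frac r{4m}\Big)^{N/2}. \tag{4}$$

For $N\le m$ this is at most $8e^{r/8}/m$, which proves the first claim.

**Step 2.** Since $F_N$ is affine in each variable, $\mathbb EF_N(X_1,\dots,X_N)=F_N(\theta,\dots,\theta)$ for $N\le m$. Now let $N$ be Poisson with mean $m/4$. Using $\mathbb E\binom Nj=(m/4)^j/j!$, we get

$$\mathbb EF_N(\theta,\dots,\theta)=\sum_{j\ge0}\frac{\theta^jg^{(j)}(0)}{j!}=g(\theta).$$

The sums converge absolutely because $g$ is entire.

Since $F_N(0)=0$ and $r\le m$, (4) gives $|F_N|\le(8N/m)2^{N/2}$ on the cube. The terms with $N>m$ therefore contribute at most

$$2^{-m/2}\,\frac8m\,\mathbb E[N2^N]=4\cdot2^{-m/2}e^{m/4}\le4e^{-m/11}\lesssim\frac1m\le\frac1{\sqrt{mr}} .$$

Together with the bound on $|\theta|-g(\theta)$, this proves the second claim. □

### A.3 Proof of Proposition 2

Fix a label and drop it from the notation. Fix a block $B_q$ and a shift $j\in\{1,\dots,C-1\}$. Put $m=n_q$, $A=\{a\in B_q:a+j\le C\}$ and

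$$Y(h)=\sum_{a\in A}\widehat\Delta_{a,a+j}(h),\qquad E_{q,j}=\sup_h\Big|Y(h)-\sum_{a\in A}|\mu_a(h)-\mu_{a+j}(h)|\Big| .$$

**Step 1: blocks with $q\ge\kappa(m)$.** Write $r=r(q,m)$ and $x=q/\kappa(m)\ge1$. By Lemma 1, the bias of $Y(h)$ is $\lesssim q\,b(q,m)$, uniformly in $h$.

The variable $Y(h)$ depends on at most $2qm$ independent pairs $(z,U)$, each occurring in at most two summands. Changing one pair changes $Y(h)$ by at most $\beta=16e^{r/8}/m$.

Let $Y'$ be computed from an independent copy of these pairs, so that $\mathbb E\sup_h|Y-\mathbb EY|\le\mathbb E\sup_h|Y-Y'|$. Exchange each pair with its copy independently with probability $1/2$. This preserves the joint law. Given both samples, $Y(h)-Y'(h)$ is a centred function of the exchanges with differences at most $2\beta$. It is therefore sub-Gaussian with variance proxy $2qm\beta^2$.

This function depends on $h$ only through the values of $\mathbf 1\{U<\ell^y(h,z)\}$ at no more than $4qm$ points. By the definition of pseudo-dimension, these indicators have VC dimension at most $d$, and $d\le q$. Sauer's lemma and the sub-Gaussian maximal inequality bound the expected supremum. Applying bounded differences to the supremum then gives

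$$\Big\|\sup_h|Y-\mathbb EY|\Big\|_t\lesssim\beta\sqrt{qm}\,\sqrt{d\log(4eqm/d)+t}.$$

Since $\log u\le\sqrt u$,

$$d\log(4eqm/d)+t\le\kappa(m)+2\sqrt{dq}\le3q/\sqrt x .$$

Also $e^{r/8}\le(e+x)^{1/8}$. The norm is thus

$$\lesssim\frac q{\sqrt m}\,\frac{(e+x)^{1/8}}{x^{1/4}}\lesssim\frac q{\sqrt{m\log(e+x)}}\le q\,b(q,m).$$

Hence $\|E_{q,j}\|_t\lesssim q\,b(q,n_q)$.

**Step 2: blocks with $q<\kappa(n_q)$.** We treat these together. Let $A_0$ consist of their members $a\le C-j$. Their total error at shift $j$ is at most $\Xi_{A_0}+\Xi_{A_0+j}$. In each such block $r(q,n_q)<2$, so for $a\in B_q\cap A_0$,

$$n_{a+j}^{-1/2}\le n_a^{-1/2}\le\sqrt2\,b(q,n_q).$$

By Proposition 1, the total error has norm $\lesssim\Gamma_S+\sum_qq\,b(q,n_q)$.

**Step 3.** The interval $(q/2,q]$ contains at least $q/2$ ranks, each with $b(a,n_a)\ge b(q,n_q)$. These intervals are disjoint, so $\sum_qq\,b(q,n_q)\le2\sum_ab(a,n_a)$. Summing over shifts and labels proves the proposition. □

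### A.4 Proof of Theorem 1

The excess risk of a minimiser is at most twice the uniform error of the objective it minimises. Part (i) therefore follows from (1), (2) and Proposition 2. For a $K$-Lipschitz penalty, $\sup_h|\phi_S-\phi_D|\le K\Xi_A$, where $A$ is the set of all cells. Proposition 1 then gives the upper bounds in part (iii) and in Theorem 2.

The lower bounds use a moment-matching lemma in the manner of Lepski et al. (1999) and Cai & Low (2011). Put $\chi(x)=\max\{-1,\min\{1,x\}\}$, $\eta=1/200$ and $c_1=e^{-5}\eta/4$.

**Lemma 2.** *Let $1\le p\le m$ be integers and $\gamma=c_1/\sqrt{mp}$. There is a random variable $\vartheta\in[-1,1]$ with $\mathbb E\chi(\vartheta/\gamma)\ge1-\eta$ and the following property. Let $P^\pm$ be the marginal law of $m$ signs that are independent with mean $\pm\vartheta$ given $\vartheta$. Then $\mathrm{TV}(P^+,P^-)\le e^{-2p}/64$, and $P^+=P^-$ if $p=m$.*

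*Proof.* Let $w=e^{-5}\sqrt{p/m}$, so that $\gamma=\eta w/(4p)$. Suppose that a polynomial $f$ of degree at most $p$ is at uniform distance less than $1-\eta$ from $\chi(\cdot/\gamma)$ on $[-w,w]$. Then $|f|\le2$ there, and $f(\gamma)-f(-\gamma)>2\eta$. But Bernstein's inequality gives $|f'(x)|\le2p/\sqrt{w^2-x^2}\le4p/w$ for $|x|\le\gamma$. So $f(\gamma)-f(-\gamma)\le2\eta$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure $\nu$ on $[-w,w]$ of norm one annihilates these polynomials and satisfies $\int\chi(x/\gamma)\,d\nu\ge1-\eta$. Let the law of $\vartheta$ be the positive part of $\nu$ plus the reflection of its negative part. This probability measure agrees with $\nu$ on odd functions. Hence $\mathbb E\chi(\vartheta/\gamma)\ge1-\eta$, and the odd moments of $\vartheta$ up to order $p$ vanish.

The densities of $P^\pm$ with respect to uniform signs are $\mathbb E\prod_i(1\pm\vartheta x_i)$. Cauchy–Schwarz and orthonormality of the monomials give

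$$\mathrm{TV}(P^+,P^-)^2\le\sum_{j=p+1}^m\binom mjw^{2j}.$$

The sum is empty if $p=m$. In general it is at most $\sum_{j>p}e^{-9j}\le e^{-4p}/64^2$, since $\binom mj\le(em/p)^j$ for $j>p$. □

It suffices to obtain each term of the lower bound on a separate problem. We draw the cell distributions at random. If a learner fails with average probability greater than $\delta$, it does so for some fixed distributions.

**Step 1: preparation.** For the terms involving $\lambda$, we use one label and set the other two losses to zero. Let $M=\lceil C/8\rceil$, so that $C-M\ge C/2$ and $M-1\le(C-M)/4$. The categories $a>M$ are *anchors*: they will have a common mean loss $\mu_0$ that does not depend on $h$. Applying the triangle inequality to the pairs of non-anchors gives

$$\Phi_D(h)-\Phi_D(h')\ge2(C-M)\sum_{a\le M}\Big[|\mu_a(h)-\mu_0|-|\mu_a(h')-\mu_0|-\tfrac14|\mu_a(h)-\mu_a(h')|\Big]. \tag{5}$$

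We also use Assouad's argument (Tsybakov, 2009, Chapter 2). Let $\tau$ be a uniform sign vector, and suppose that flipping any one sign changes the law of the sample by at most $1/2$ in total variation. Every estimate of $\tau$ then misses each sign with probability at least $1/4$. For any non-negative weights on the signs, it follows that

$$\mathbb P(\text{the missed signs carry at least }1/8\text{ of the total weight})\ge1/7. \tag{6}$$

**Step 2: the terms $\lambda C\Gamma_S$ and $\varepsilon_0$.** Take $v$ attaining $\Gamma_S$. By rearrangement, we may assume that it is non-increasing within each label. For one label, $\sum_{a\le M}v_a\ge\Gamma_S/16$.

Let $d'=d$ if $d\ge t$, and $d'=1$ otherwise. Take $\mathcal H=\{\pm1\}^{d'}$ and draw $\tau$ uniformly from it. In category $a\le M$, the feature is $(j,\xi)$, where $j$ is uniform on $\{1,\dots,d'\}$ and $\xi$ is a sign with conditional mean $v_a\tau_j/8$. The loss is $\mathbf 1\{h_j\ne\xi\}$. The anchors are concentrated on a point of zero loss. The dimension is at most $d'$, and

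$$\mu_a(h)-\mu_a(\tau)=\frac{v_a}{8d'}\,\#\{j:h_j\ne\tau_j\}.$$

By (5), missing at least an eighth of the signs costs $\gtrsim\lambda C\Gamma_S$.

Signs with means $\pm x$, where $0\le x\le1/8$, have Kullback–Leibler divergence at most $3x^2$. Flipping one $\tau_j$ therefore produces divergence at most $3(d+t)/(64d')$. If $d\ge t$, Pinsker's inequality shows that (6) applies. If $d<t$, the Bretagnolle–Huber inequality shows that the single sign is missed with probability at least $\frac14e^{-3t/32}>\delta$.

To obtain $\varepsilon_0$, use the same construction as the loss $\ell^0$ in all $2C$ cells, with every $v_k=\varepsilon_0$ and with $\ell^\pm=0$.

**Step 3: a class that carries many signs.** We turn to $\lambda CW_S$. By monotonicity, one label has $\sum_{a\le M}b(a,n_a)\ge W_S/16$. Consider two choices: $\kappa_a=d\log(en_a)$ for all $a$, or $\kappa_a=t$ for all $a$. For either choice, put

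$$p_a=\big\lceil\min\{n_a,\log(e+a/\kappa_a)\}\big\rceil,\qquad\gamma_a=\frac{c_1}{\sqrt{n_ap_a}},\qquad G=\sum_{a\le M}\gamma_a .$$

Since $\log(e+x/2)\ge\frac12\log(e+x)$, the two values of $\gamma_a$ have sum $\gtrsim b(a,n_a)$. At least one choice thus has $G\gtrsim W_S$. We prove a lower bound of order $\lambda CG$ for each choice.

Let $\vartheta_a$ be independent variables given by Lemma 2 for $(p,m)=(p_a,n_a)$. The corresponding total variation distance is at most $u_a=\frac1{64}(1+a/\kappa_a)^{-2}$. As $\kappa_a$ is non-decreasing,

$$\sum_{j\le a}u_j\le\frac1{64}\int_0^\infty(1+x/\kappa_a)^{-2}dx=\frac{\kappa_a}{64}. \tag{7}$$

The features are the nodes of $d$ sufficiently deep finite binary trees, together with two points $\mathbf 0$ and $\mathbf 1$. A hypothesis selects a root-to-leaf path in each tree, and so is an array of signs, one for each tree and depth. Its loss is one on these paths and at $\mathbf 1$, and zero elsewhere. Two nodes of the same tree cannot be shattered: either no path contains both, or every path containing one contains the other. The dimension is therefore at most $d$.

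Assign to each $a\le M$ an index $i(a)$. For the first choice of $\kappa_a$, let $i(a)=\lfloor4\sum_{j\le a}u_j\rfloor$. For the second, let $i(a)=0$. Let $s_a(h)$ be the sign of $h$ in tree $i(a)\bmod d$ at depth $l_a=1+\lfloor i(a)/d\rfloor$. By (7), $l_a\le1+\log(en_a)/16$, so

$$2^{l_a}\gamma_a\le2c_1(en_a)^{1/16}n_a^{-1/2}\le1 .$$

We can therefore define a probability measure $Q_a$ as follows. It gives mass $\gamma_a$ to each of the $2^{l_a-1}$ nodes of that tree at depth $l_a$ whose last step is $-1$. It gives mass $(1-\gamma_a)/2$ to $\mathbf 1$, and the rest to $\mathbf 0$. The mean loss under $Q_a$ is $(1-s_a(h)\gamma_a)/2$.

**Step 4: the cost of a wrong sign.** Draw $\tau$ uniformly from $\mathcal H$, independently of the $\vartheta_a$, and put $\theta_a=s_a(\tau)\vartheta_a$. An observation of category $a\le M$ comes from $Q_a$ with probability $1/2$. Otherwise it equals $\mathbf 1$ or $\mathbf 0$ with probabilities $(1\pm\theta_a)/2$. The anchors are uniform on $\{\mathbf 0,\mathbf 1\}$. Thus

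$$\mu_0=\frac12,\qquad\mu_a(h)=\frac12+\frac{\theta_a-s_a(h)\gamma_a}4 .$$

Let $P_a^\pm$ be the law of the sample $S_a$ of category $a$ given $s_a(\tau)=\pm1$, averaged over $\vartheta_a$. This sample is a random transformation of the signs in Lemma 2, and the transformation does not depend on $\tau$. Hence $\mathrm{TV}(P_a^+,P_a^-)\le u_a$.

Put $\zeta_a=1-\chi(\vartheta_a/\gamma_a)$, so that $\zeta_a\ge0$ and $\mathbb E\zeta_a\le\eta$. For $s=\pm1$, we have $|\theta-s\gamma|=\max\{|\theta|,\gamma\}-s\gamma\chi(\theta/\gamma)$. Substituting in (5) gives

$$\Phi_D(h)-\Phi_D(\tau)\ge(C-M)\Big[\frac34\sum_{a\le M}\gamma_a\mathbf 1\{s_a(h)\ne s_a(\tau)\}-\sum_{a\le M}\gamma_a\zeta_a\Big].$$

The output $h$ therefore has excess risk at least $\lambda CG/64$ whenever

$$\sum_a\gamma_a\mathbf 1\{s_a(h)\ne s_a(\tau)\}\ge G/8\qquad\text{and}\qquad\sum_a\gamma_a\zeta_a\le G/16. \tag{8}$$

**Step 5: the probability of (8).** For the first choice of $\kappa_a$, the categories sharing an index have $\sum u_a\le1/4+1/64$. Given $\tau$, the samples of different categories are independent, so flipping one sign changes the law of $S$ by less than $1/2$. Weight each sign by the sum of the $\gamma_a$ assigned to it. By (6) and Markov's inequality, (8) has probability at least $1/7-16\eta>\delta$.

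For the second choice, all categories share one sign $s$. After sampling, mark each category $a\le M$ independently with probability $\min\{P_a^+(S_a),P_a^-(S_a)\}/P_a^s(S_a)$. Given either value of $s$, category $a$ is marked with probability $1-\mathrm{TV}(P_a^+,P_a^-)$. By (7), all are marked with probability at least $\prod_a(1-u_a)\ge e^{-t/32}$.

Conditionally on this event, $s$ is uniform and independent of the sample, and each $\zeta_a$ has mean at most $\eta/(1-u_a)\le2\eta$. So (8) has conditional probability at least $1/2-32\eta>1/3$. Its probability is thus at least $\delta^{1/32}/3>\delta$. This completes part (ii).

**Step 6: empirical minimisation.** In view of (ii), only the term $\lambda CZ_S/\sqrt n$ remains for part (iii). Choose a label with $\sum_{a\le M}n_a^{-1/2}\ge Z_S/(16\sqrt n)$, and take two hypotheses with binary losses. The loss of $h_1$ has mean $1/2$ in every category. The loss of $h_2$ has mean $n_a^{-1/2}/400$ for $a\le M$ and zero on the anchors. Then $\Phi_D(h_1)=0$ and $\Phi_D(h_2)\gtrsim CZ_S/\sqrt n$.

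Put $\Sigma=\sum_a(C-a)n_a^{-1/2}$. For $a<a'$, Jensen's and Khintchine's inequalities give $\mathbb E|\hat\mu_a(h_1)-\hat\mu_{a'}(h_1)|\ge(8n_a)^{-1/2}$. The $L^2$ norm of this difference is at most $(2n_a)^{-1/2}$. Hence $\mathbb E\Phi_S(h_1)\ge\Sigma/\sqrt2$ and $\|\Phi_S(h_1)\|_2\le\sqrt2\,\Sigma$. By the Paley–Zygmund inequality, $\Phi_S(h_1)>\Sigma/3$ with probability at least $1/16$.

On the other hand, $\mathbb E\Phi_S(h_2)\le2C\sum_{a\le M}n_a^{-1/2}/400\le\Sigma/100$. By Markov's inequality, $h_S^*=h_2$ with probability at least $1/16-3/100>\delta$. □

### A.5 Proof of Theorem 2

The upper bound was proved in Appendix A.4. Theorem 1(ii), applied to the penalty $K\Phi/(2C)$, gives the lower bound $\varepsilon_0+\lambda K\Gamma_S$. For the remaining term we use secret sharing by linear codes (Massey, 1993).

**Step 1.** For $q\ge1$, take a maximal subspace $V\subseteq\mathbb F_2^q$ whose non-zero vectors have weight greater than $q/10$. Hamming balls of radius $q/10$ have at most $2^{0.47q}$ points, and by maximality those centred on $V$ cover $\mathbb F_2^q$. Thus $|V^\perp|\le2^{0.47q}$, and some vector $w$ is at distance greater than $q/10$ from $V^\perp$.

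Let $V^\pm=\{v\in V:(-1)^{\langle w,v\rangle}=\pm1\}$. If $x$ has weight at most $q/10$, then $w+x\notin V^\perp$, so $\sum_{v\in V}(-1)^{\langle w+x,v\rangle}=0$. It follows that $V^+$ and $V^-$ have equal size, and that their uniform laws agree on any set of at most $q/10$ coordinates. The two sets are at Hamming distance greater than $q/10$.

**Step 2.** Sort all $2C$ cells by increasing size, and use the complete dyadic blocks $\{q,\dots,2q-1\}$. The intervals $[2q-1,4q-1)$ of these blocks cover all ranks, so

$$\sum_qq\,n_{2q-1}^{-1/2}\ge\frac{Z_S}{2\sqrt n}.$$

Let $\mathcal M^\pm$ be the set of vectors with coordinates $\frac12+c(-1)^{v_k}n_k^{-1/2}$, where $v$ lies in $V^\pm$ on every block. Coordinates outside the blocks equal $1/2$. Here $c$ is a small universal constant. The $\ell_1$ distance $\Delta$ between $\mathcal M^+$ and $\mathcal M^-$ is $\gtrsim Z_S/\sqrt n$.

Take $\ell^0=0$ and $\phi(u)=K\operatorname{dist}_1(u,\mathcal M^+)$. Let $h_1$ have Bernoulli losses, with a mean vector drawn uniformly from $\mathcal M^+$ or from $\mathcal M^-$ according to a fair coin. Let $h_2$ have deterministic losses forming a fixed vector at distance $\Delta/2$ from $\mathcal M^+$, which exists by continuity. Then $h_1$ is better in the first case and $h_2$ in the second, each by at least $\lambda K\Delta/2$.

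**Step 3.** By Pinsker's inequality, $c$ can be chosen so that the two possible sample laws in each cell are within $\rho=2^{-40}$ in total variation. They can then be written as $(1-\rho)Q+\rho Q^\pm$. Call a cell *revealed* when the second component is used.

In a block of size $q$, more than $q/10$ cells are revealed with probability at most $2^q\rho^{q/10}=8^{-q}$. If this happens in no block, Step 1 shows that the sample has the same law in both cases. The total variation distance between the cases is thus at most $\sum_q8^{-q}\le1/7$. Every learner errs with probability at least $3/7>\delta$. □

### A.6 Proofs of the remarks

*Remark 1.* For the upper bounds, apply Propositions 1 and 2 conditionally on the cell memberships, and apply (2) unconditionally. For the lower bounds, a sample with cell sizes $2n_k$ can simulate $n$ i.i.d. draws unless some cell is exhausted. By Chernoff's bound, this has probability at most $\sum_ke^{-n_k/3}\le\delta$. Apply the lower bounds with sizes $2n_k$ and confidence parameter $2\delta$. These changes alter the rates only by constant factors.

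*Remark 2.* The losses in Steps 2–5 of Appendix A.4 are binary. For the terms involving $\lambda$, let $h$ predict $-1$ exactly where its loss was one, and give the cells $(a,+)$ and $(a,-)$ the same feature distribution. Then $\mu_{(a,-)}=1-\mu_{(a,+)}$, so $L_D^0\equiv1/2$ and the penalty doubles. The learner faces the one-label problem with doubled cell sizes. For $\varepsilon_0$, let $h$ predict $h_j\xi$ at $(j,\xi)$, and give $y\xi$ conditional mean $\varepsilon_0\tau_j/8$ in every cell. The penalty vanishes and Step 2 applies.

*Remark 3.* In Appendix A.3, replace Sauer's bound by $2^d$, and use $d+t\le q/\sqrt x$. In Step 3 of Appendix A.4, take $\kappa_a=d$ as the first choice. Then (7) gives $i(a)<d$, so trees of depth one suffice and $|\mathcal H|=2^d$. All the other constructions already use at most $2^d$ hypotheses. □
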